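# Certifying Community Structure via the Compression Ratio of PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The compression ratio of two data points is their distance divided by their distance after principal component analysis (PCA). Mukherjee, Deorkar and Zhang showed that, in a random mixture model, community structure creates a gap between intra-community and inter-community compression ratios.

In this paper we ask the converse question: does such a gap prove that a dataset has communities? We answer it for arbitrary datasets. If the ratios avoid an interval $(t,Kt)$ with $K\ge 3+2\sqrt2$, then a hierarchy of strictly separated communities determines which ratios are large and which are small. The constant is sharp.

Our main result is a robust form of this statement. If $K>3+2\sqrt2$ and $g$ ratios fall inside the interval, a greedy algorithm finds a hierarchy that errs on only $O_K(g)$ pairs, whatever the size and dimension of the data. The linear dependence on $g$ is optimal. Finally, we show that $K=4$ is the exact threshold for a min-max characterization of the number of communities.

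## 1 Introduction

PCA is routinely applied to noisy high-dimensional data before clustering. To measure its effect, Mukherjee, Deorkar and Zhang [MDZ22] introduced the compression ratio. In their random vector mixture model, PCA shrinks distances inside a community much more than distances between communities. In the regime of their Corollary 2.6, every intra-community ratio is at least four times every inter-community ratio.

In applications, this implication is used backwards. The communities are unknown, and a large ratio is taken as evidence that two points belong together. For example, [LMZ22] cluster single-cell data using the graph of the most compressed pairs. The forward result does not justify this unless the data are already known to follow the model. This leads to our question.

> Suppose the histogram of compression ratios of a dataset has a gap, or just a deep valley. Must the dataset have community structure?

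There is reason for doubt. A compression ratio depends only on the direction of the segment joining two points. It does not record the length of the segment, and the histogram does not even record which pair produced which value.

### 1.1 Contributions

The answer depends on the multiplicative width $K$ of the gap. None of our results assumes a generative model, a spectral gap, or a particular PCA dimension.

**A gap certifies communities.** A gap of width at least $3+2\sqrt2\approx5.83$ forces a hierarchy of communities. In each split of the hierarchy, either all crossing pairs are weakly compressed and the parts are separated after PCA, or all crossing pairs are strongly compressed and the parts are separated before PCA. For every smaller width, there are datasets on which every hierarchy is wrong about a constant fraction of the pairs.

**A valley is enough.** Suppose $K>3+2\sqrt2$ and an $\varepsilon$ fraction of the ratios lie inside the interval. We construct a hierarchy that is wrong about an $O_K(\varepsilon)$ fraction of the pairs. This is our main result, and the order of the error is optimal.

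**The number of communities.** With a gap of width at least $4$, the least number of groups of mutually compressed points needed to cover the data equals the largest number of mutually uncompressed points. This fails for every smaller width. Thus the factor $4$ in [MDZ22] happens to be a critical value.

**Organization of the paper.** Section 2 states the results and the algorithm. Section 3 constructs datasets showing that the results are sharp. The remaining proofs are in the appendix.

### 1.2 Related Works

The theory in [MDZ22] derives bounds on compression ratios from a model. We know of no earlier converse, for any width of the gap. Multimodality of the pairwise *distances* is an established heuristic test of clusterability [KL12, AAB19]. The geometric conclusion we obtain is a quantitative form of the strict separation property of Balcan, Blum and Vempala [BBV08].

**Cographs.** Our hierarchies are the cotrees of graph theory. They describe the cographs, which are the graphs with no induced four-vertex path [CLS81]. In a related phenomenon, Ghys [Ghy13] found this tree structure in families of polynomials through a common point, where it comes from an ultrametric.

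The general tool for making a statement about cographs robust is the removal lemma of Alon and Fox [AF15]. Combined with our exact result, it gives error $O(\varepsilon^{1/16})$. No argument that only excludes four-vertex paths can give less than order $\sqrt\varepsilon$ (Remark B.6), so the linear bound needs more of the geometry.

**Techniques.** Our algorithm builds a hierarchy of nets, as in [HM06], by pivoting, as in correlation clustering [ACN08]. The choice of pivot is a weighted version of Zykov symmetrization [Zyk49]. For the threshold $4$ we use a quadratic inequality of the kind used for Euclidean distortion bounds [LLR95], together with a theorem of Hayward [Hay85].

## 2 Compression gaps and community hierarchies

A dataset consists of distinct points $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$. Let $\Pi$ be the projection onto its first $k'$ principal components. As in [MDZ22], the compression ratio of a pair is
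$$\Delta(u,v)=\frac{\|x_u-x_v\|}{\|\Pi(x_u-x_v)\|}\in[1,\infty].$$

**Definition 2.1 (Window).** Fix $t\ge1$ and $K>1$. A pair is *low* if $\Delta\le t$, *high* if $\Delta\ge Kt$, and *ambiguous* otherwise. We write $g$ for the number of ambiguous pairs. The high pairs form the *high graph*, and the low pairs form the *low graph*.

**Definition 2.2 (Community hierarchy).** A *hierarchy* is a rooted tree with leaf set $[n]$ in which every internal node has at least two children and is labelled high or low. We identify a node with the set of leaves below it. The hierarchy is *alternating* if adjacent internal nodes have different labels.

Each pair receives the label of its least common ancestor. An *error* is a high pair labelled low, or a low pair labelled high.

A low node is a split that PCA keeps, and a high node is a split that PCA erases. In the mixture model of [MDZ22], the root is low and its children are the communities. Each community is a high node whose children are single points.

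Throughout, we write
$$K_*=3+2\sqrt2 .$$

**Theorem 2.3 (Communities from a gap).** *Suppose $K\ge K_*$ and $g=0$. Then exactly one alternating hierarchy has no errors. Let $A$ be a child of a node $B$ in this hierarchy, let $u,u'\in A$ be distinct, and let $w\in B\setminus A$. With $\eta=4K/(K-1)^2\le1$, we have*
$$\|\Pi(x_u-x_{u'})\|<\eta\,\|\Pi(x_u-x_w)\|\qquad\text{if $B$ is low},$$
$$\|x_u-x_{u'}\|<\eta\,\|x_u-x_w\|\qquad\text{if $B$ is high}.$$

When noise dominates, the pre-PCA distances are typically comparable. If they are all within a factor $1/\eta$ of each other, the second inequality cannot hold, so every child of a high node is a leaf. The high pairs are then exactly the intra-community pairs of a partition, as in the mixture model.

Next we allow ambiguous pairs.

**Theorem 2.4 (Main result).** *For every dataset, every $k'$ and every $t$, the following hold.*

1. *If $K>K_*$, a deterministic algorithm finds a hierarchy with at most $C(K)\,g$ errors, where $C(K)$ depends only on $K$. For $K\ge49$ one can take $C(K)=71$.*
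2. *If $K\ge K_*$, a randomized algorithm finds a hierarchy with at most $2g\ln n$ errors in expectation.*

*Given the pre-PCA and post-PCA distances, both algorithms use $O(n^3)$ operations.*

The hierarchy remains geometrically meaningful.

**Corollary 2.5.** *For the hierarchy of Theorem 2.4(1), the following holds for all but $(C(K)+1)gn$ three-element sets $\{u,u',w\}$. If $uu'$ is labelled high and $uw,u'w$ are labelled low, then*
$$\|\Pi(x_u-x_{u'})\|<\frac{2}{K-1}\|\Pi(x_u-x_w)\|.$$
*If the labels are reversed, the same inequality holds without $\Pi$.*

**Sharpness of parameters.** The threshold, the order of the error, and the need for hierarchies of arbitrary depth can all be seen in the plane.

**Theorem 2.6.** *The following hold with $d=2$, $k'=1$ and a suitable $t$.*

1. *For every $K<K_*$ and $m\ge1$, there is a dataset with $n=4m+1$ and $g=0$ on which every hierarchy makes at least $m^2$ errors.*
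2. *For every $K$ there is a constant $c$ such that, for all $m\ge1$ and $n>cm$, some dataset of size $n$ has $g\le c^2m^2$ while every hierarchy makes at least $m^2$ errors on it.*
3. *For every $K$, every hierarchy with a low root is error-free on some dataset with $g=0$.*

**Counting communities.** Below $K_*$, a weaker conclusion survives. Let $k^+$ be the least number of parts in a partition of $[n]$ in which all intra-part pairs are high. Let $k^-$ be the largest size of a set in which all pairs are low. Both are natural definitions of the number of communities, and clearly $k^-\le k^+$.

**Theorem 2.7 (The threshold 4).**

1. *If $K\ge4$ and $g=0$, then the low graph is perfect. In particular $k^-=k^+$, and an optimal partition can be found in polynomial time.*
2. *For every $K<4$ and all large odd $n$, there are a dataset in $\mathbb R^4$ and a value $t$ such that, with $k'=2$, we have $g=0$ and the high graph is an $n$-cycle. In particular $k^-<k^+$.*

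### 2.1 Finding the hierarchy

We now describe the algorithm of Theorem 2.4(1). Put $\kappa=\sqrt K$ and
$$a(u,v)=\frac{\|x_u-x_v\|}{\kappa t},\qquad b(u,v)=\|\Pi(x_u-x_v)\|.$$
A pair is high exactly when $a\ge\kappa b$, and low exactly when $b\ge\kappa a$.

For a parameter $1<\lambda\le\kappa$, call a pair *$\lambda$-high* if $a\ge\lambda b$, *$\lambda$-low* if $b\ge\lambda a$, and *gray* otherwise. Every gray pair is ambiguous. Define
$$N=\tfrac12\min\{a+\lambda b,\ \lambda a+b\},\qquad \theta=\frac{2\lambda}{\lambda^2-1}.$$
Note that $\theta=1$ at $\lambda=1+\sqrt2=\sqrt{K_*}$, and that $\theta<1$ for larger $\lambda$.

**Merges.** We maintain a set of *representatives*. Each representative $p$ owns a tree with $m_p$ leaves, and initially every point represents itself. To *merge $v$ into $p$*, we join their trees under a new root, which is labelled high if $a(p,v)\ge b(p,v)$ and low otherwise. The point $p$ owns the new tree, and $v$ stops being a representative.

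**Levels and weights.** For the deterministic algorithm, fix $\lambda\in(1+\sqrt2,\kappa)$. The *level* $\ell(u,v)$ is the least integer $j$ with $N(u,v)\le\theta^{-j}$. Set
$$R_1=2+2\left\lceil\log_{1/\theta}(1+\lambda)\right\rceil,\qquad R_2=2+2\left\lceil\log_{1/\theta}\frac{4\kappa\lambda}{(\kappa-\lambda)(1-\theta)}\right\rceil\ \ge R_1 .$$
Define weights by $\omega(0)=0$ and
$$\omega(r)=\begin{cases}2\omega(r-1)+1,&1\le r\le R_1,\\ \omega(r-1)+1,&R_1<r\le R_2,\\ \omega(r-1),&r>R_2.\end{cases}$$

The algorithm runs in stages, and each representative is either active or inactive. In stage $j$, the *timer* of a pair of representatives is
$$r(p,q)=2(\ell(p,q)-j)+\#\{\text{active points among }p,q\}.$$
The *score* of an active representative $p$ is
$$\phi(p)=\sum_{q\,:\ pq\text{ gray}}m_q\,\omega(r(p,q)-1),$$
where $q$ ranges over the other current representatives.

> **Algorithm 1: Community hierarchy via compression ratio**
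>
> For $j=\min\ell,\dots,\max\ell$, make all representatives active. Then repeat the following *step* until none is active.
>
> 1. Choose an active representative $p$ of least score, called the pivot.
> 2. Let $A$ consist of $p$ and all other active $v$ with $\ell(p,v)\le j$.
> 3. Merge the points of $A\setminus\{p\}$ into $p$ one at a time, and make $p$ inactive.

We show in Appendix B that its output has at most $\omega(R_2)\,g$ errors.

## 3 Datasets at the thresholds

This section proves Theorem 2.6 and Theorem 2.7(2). We begin with two observations. By the slope of a pair in the plane we mean its absolute slope, which may be infinite.

**Fixing the principal component.** Take $s\ge2$ nonempty finite sets in the plane and translate the $i$-th by $(iL,0)$. As $L\to\infty$, the covariance matrix of their union, divided by $L^2$, tends to a positive multiple of $e_1e_1^T$. So the first principal component tends to the horizontal axis. The ratio of a pair from different sets tends to $1$. The ratio of a pair of slope $\sigma$ within one set tends to $\sqrt{1+\sigma^2}$.

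**Forcing errors.** Suppose the high and low graphs are both connected on a set of at least two points. Then every hierarchy errs inside that set, because the split at its least common ancestor is crossed by both a high pair and a low pair.

Now suppose there are groups of $m$ points each, and both graphs are connected on every transversal of the groups. A given pair lies in at most a $1/m^2$ fraction of the transversals. Hence every hierarchy makes at least $m^2$ errors.

### 3.1 Proof of Theorem 2.6

(1) Let $\mu=1+\sqrt2$, so that $(\mu+1)/(\mu-1)=\mu$ and $\mu^2=K_*$. Consider the four points
$$(\mu,T),\quad(1,-\mu T),\quad(-1,\mu T),\quad(-\mu,-T).$$
The three consecutive pairs have slope $\mu T$, and the other three have slope $T/\mu$. Each triple of pairs forms a spanning path. Since $K<\mu^2$, for large $T$ we can choose $t$ with
$$\sqrt{1+T^2/\mu^2}<t,\qquad Kt<\sqrt{1+\mu^2T^2}.$$
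Replace each point by $m$ points on a sufficiently short vertical segment, and add one distant point on the horizontal axis. The first observation gives $g=0$, and the second gives at least $m^2$ errors.

(2) Take $t=2$ and the grid $\{1,\dots,Q\}^2$, where $Q>2K+1$. The pairs of slope at most $1$ connect the grid. So do the vertical pairs together with the pairs $\{(i,1),(i+1,Q)\}$, and all of these have slope greater than $2K$.

Replace each grid point by $m$ points on a sufficiently short vertical segment, and add $n-Q^2m$ widely spaced points on the horizontal axis. Every hierarchy makes at least $m^2$ errors. Ambiguous pairs occur only among the first $Q^2m$ points, so we can take $c=Q^2$.

(3) Take $t=2$ and build the dataset from the leaves upwards. At a low node, place the configurations of the children far apart horizontally. At a high node, place them far apart vertically. Pairs labelled low then have slope less than $1$, and pairs labelled high have slope greater than $2K$. Since the root is low, the first observation applies to the last placement and proves the claim. ∎

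### 3.2 Proof of Theorem 2.7(2)

Let $\psi=\arccos(1/4)$ and $\zeta=e^{2\pi i/n}$, and let $q$ be an integer nearest to $n\psi/\pi$. Fix $T>0$ and put
$$x_j=\Big(\frac{n}{2\pi}\zeta^j,\ T\zeta^{qj}\Big)\in\mathbb C^2=\mathbb R^4 .$$
For large $n$ we have $1<q<n/2$, so the four real coordinates are centered and uncorrelated. The first two have the larger variance once $n>2\pi T$. Thus $\Pi$ keeps the first complex coordinate.

A pair at cyclic distance $h\le n/2$ has
$$\Delta^2=1+4T^2f_n(h)^2,\qquad f_n(h)=\frac{|\sin(\pi qh/n)|}{(n/\pi)\sin(\pi h/n)}.$$
For fixed $h$ we have $f_n(h)\to|\sin h\psi|/h$. For $h=1,2,3,4$ these limits are $\sin\psi$ times $1,\frac14,\frac14,\frac7{32}$. Uniformly for $5\le h\le n/2$,
$$f_n(h)\le\frac{1}{(n/\pi)\sin(5\pi/n)}\longrightarrow\frac15<\frac{\sqrt{15}}{16}=\frac{\sin\psi}{4}.$$

Since $K<4$, we can choose $T$ and $t$ so that
$$\sqrt{1+\tfrac14T^2\sin^2\psi}<t,\qquad Kt<\sqrt{1+4T^2\sin^2\psi}.$$
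For large $n$, consecutive pairs are high and all other pairs are low. For odd $n$ this gives $k^-=(n-1)/2$ and $k^+=(n+1)/2$. ∎

This dataset consists of equally spaced points on a closed curve. It shows that a clean gap of any width below $4$ can arise without communities.

**Limitations.** Our constant $C(K)$ tends to infinity as $K$ decreases to $K_*$, and at $K=K_*$ we prove only the bound $2g\ln n$. Also, our hypothesis concerns the number of ratios in a window. A difference between average ratios, as reported for the real datasets in [MDZ22], does not by itself imply it. We have not run experiments.

## References

- [AAB19] A. Adolfsson, M. Ackerman, N. C. Brownstein. To cluster, or not to cluster: an analysis of clusterability methods. *Pattern Recognition* 88, 2019.
- [ACN08] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55, 2008.
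- [AF15] N. Alon, J. Fox. Easily testable graph properties. *Combin. Probab. Comput.* 24, 2015. See Theorem 2.2 of arXiv:1110.2828.
- [BBV08] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.
- [CLS81] D. G. Corneil, H. Lerchs, L. Stewart Burlingham. Complement reducible graphs. *Discrete Appl. Math.* 3, 1981.
- [Ghy13] É. Ghys. Intersecting curves (variation on an observation of Maxim Kontsevich). *Amer. Math. Monthly* 120, 2013.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [Hay85] R. B. Hayward. Weakly triangulated graphs. *J. Combin. Theory Ser. B* 39, 1985.
- [HM06] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35, 2006.
- [KL12] A. Kalogeratos, A. Likas. Dip-means: an incremental clustering method for estimating the number of clusters. *NIPS*, 2012.
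- [LLR95] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.
- [LMZ22] Y. Li, C. S. Mukherjee, J. Zhang. Confident clustering via PCA compression ratio and its application to single-cell RNA-seq analysis. arXiv:2205.09849.
- [MDZ22] C. S. Mukherjee, N. Deorkar, J. Zhang. Capturing the denoising effect of PCA via compression ratio. arXiv:2204.10888.
- [Zyk49] A. A. Zykov. On some properties of linear complexes. *Mat. Sbornik* 24, 1949.

## A Organization of the appendix

Appendix B proves Theorem 2.3, Theorem 2.4 and Corollary 2.5. Appendix C proves Theorem 2.7(1), and Appendix D lists open questions. The proofs use only that $\Pi$ is linear. When we pass to a subset of the data, $\Pi$ is not recomputed.

## B Main theorems and proofs

### B.1 Preliminaries

We use the notation of Section 2.1. Both $a$ and $b$ satisfy the triangle inequality, and hence so do
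$$M=\max\{a,b\},\qquad D=a+b .$$
The definition of $N$ gives
$$\frac D2\le N\le\frac{1+\lambda}{4}D,\qquad\text{and}\qquad N\le M\ \text{ on pairs that are not gray}.\tag{1}$$

The next lemma says that a point can tell $u$ and $v$ apart only if it is close to one of them.

**Lemma B.1.** *Suppose $wu$ is $\lambda$-high and $wv$ is $\lambda$-low. Then*
$$M(w,u)<\theta\,\frac{\lambda a(u,v)+b(u,v)}2,\qquad M(w,v)<\theta\,\frac{a(u,v)+\lambda b(u,v)}2 .$$
*In particular, $\min\{N(w,u),N(w,v)\}<\theta N(u,v)$.*

*Proof.* Let $P=M(w,u)=a(w,u)$ and $Q=M(w,v)=b(w,v)$. The three points are not collinear, since all pairs on a line have the same compression ratio. So the triangle inequality for $a$ is strict, and
$$P<a(w,v)+a(u,v)\le Q/\lambda+a(u,v),$$
$$Q\le b(w,u)+b(u,v)\le P/\lambda+b(u,v).$$
Substituting each inequality into the other gives the two bounds. The last claim follows from (1). ∎

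**Corollary B.2.** *Take $\lambda=\kappa$. Suppose a triangle has one high and two low sides, or one low and two high sides. If $e$ is the side whose type occurs once and $e'$ is either other side, then $M(e)<\theta M(e')$.*

*Proof.* If $e$ is high, name the points so that $e=wu$ and $e'=uv$. Since $uv$ is low, $\lambda a(u,v)+b(u,v)\le2M(u,v)$, and the first bound of Lemma B.1 applies. If $e$ is low, take $e=wv$ and $e'=uv$, and use the second bound. ∎

### B.2 Proof of Theorem 2.3

Take $\lambda=\kappa$. Then $1/\kappa<\theta\le1$ and $\theta^2=\eta$.

**Existence.** Let $uv$ minimize $M$. For every other $w$, the pairs $wu$ and $wv$ have the same type. Otherwise Corollary B.2 would make one of them shorter than $uv$.

By induction there is an error-free hierarchy on the points other than $v$. Replace its leaf $u$ by a node with children $u$ and $v$, labelled with the type of $uv$. The result is error-free. Contracting tree edges between equally labelled nodes makes it alternating.

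**Uniqueness.** In an error-free hierarchy, the high graph is connected on every high node and disconnected on every low node. So the label of a node is determined by its set of leaves. If the hierarchy is alternating, the children of a low node are the components of the high graph on it. Likewise, the children of a high node are the components of the low graph on it. This determines the tree from the root down.

**Separation.** Let $B$ be low, so that $A$ is high. All pairs between $A$ and $w$ are low, and $M(u,w)=b(u,w)$. If $uu'$ is high, Corollary B.2 gives
$$b(u,u')\le\frac{M(u,u')}{\kappa}<\frac\theta\kappa\,b(u,w)=\frac{2}{K-1}\,b(u,w),\tag{2}$$
and $\theta/\kappa<\eta$.

If $uu'$ is low, then $u$ and $u'$ lie in the same child of $A$. Choose $v$ in another child of $A$. Applying Corollary B.2 to the triangles $uu'v$ and $uvw$ gives
$$b(u,u')=M(u,u')<\theta M(u,v)<\theta^2b(u,w).$$
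When $B$ is high, exchange the roles of $a$ and $b$. ∎

### B.3 Safe merges and proof of Theorem 2.4(2)

Call the merge of $v$ into $p$ *safe* if no third representative is $\lambda$-high to one of them and $\lambda$-low to the other.

Consider a sequence of merges that ends in a single tree. The *trace* of a pair $\{i,i'\}$ lists the successive pairs of representatives that own $i$ and $i'$. It begins with $\{i,i'\}$ and ends with the pair whose merge joins them.

**Lemma B.3.** *If all merges are safe, the trace of every error contains a gray pair, and its first term is not gray.*

*Proof.* An error is high or low, so it is $\lambda$-high or $\lambda$-low respectively. Consecutive terms of its trace have the form $\{v,w\},\{p,w\}$, where $v$ is merged into $p$. If no term is gray, safety implies that all terms have the same type. The last merge then assigns the correct label, a contradiction. ∎

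*Proof of Theorem 2.4(2).* Take $\lambda=\kappa$, so that $\theta\le1$ and gray means ambiguous. Repeatedly choose two representatives $u,v$ minimizing $N$, and put $m=m_u+m_v$. Merge $v$ into $u$ with probability $m_u/m$, and otherwise merge $u$ into $v$. By Lemma B.1, every merge is safe.

Consider the following sum over gray pairs of representatives:
$$\Psi=\sum_{\{p,q\}\text{ gray}}m_pm_q\ln\frac{n^2}{m_pm_q}.$$
Condition on the past, and fix a gray pair $\{u,w\}$ with $w\ne v$. With probability $m_u/m$ it survives, and $m_vm_w$ traces move onto it. Otherwise it disappears. The expected decrease of its term is therefore
$$m_um_w\ln\frac{m}{m_u}\ \ge\ \frac{m_u}{m}\,m_vm_w ,$$
and the right side is the expected number of traces that move onto it. The same holds for gray pairs $\{v,w\}$. The term of $\{u,v\}$, if present, is nonnegative and disappears.

Initially $\Psi=2g\ln n$, and finally $\Psi=0$. So the expected number of moves onto gray pairs is at most $2g\ln n$. By Lemma B.3, every error makes such a move. Finally, each of the $n-1$ merges takes $O(n^2)$ operations. ∎

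### B.4 Proof of Theorem 2.4(1)

**High-level idea.** The logarithm above appears because a gray pair can be charged each time a cluster doubles in size. When $\lambda<\kappa$, a trace can become gray only after its representatives have moved a distance comparable to the length of the pair. So a gray pair is harmful only during a bounded number of stages, which its timer counts down. The choice of pivot prevents mass from accumulating on gray pairs in the meantime.

**Lemma B.4.** *The following hold throughout stage $j$ of Algorithm 1.*

1. *Any two representatives have level at least $j$, and every merge is safe.*
2. *At the start of a step, every pair inside $A$ has timer at most $R_1$.*
3. *If $\{i,i'\}$ is high or low and its current representatives form a gray pair $\{p,q\}$, then $r(p,q)\le R_2$.*

*Proof.* Write $s=\theta^{-j}$.

(1) The claim on levels is clear in the first stage. Suppose two representatives survive stage $j$. Both were pivots, and the earlier one did not absorb the later one, so their level exceeds $j$. This proves the claim by induction. It also shows that a single tree remains after the last stage.

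If a merge of $v$ into $p$ were unsafe, Lemma B.1 would give two representatives with $N<\theta N(p,v)\le\theta^{-(j-1)}$. Their level would be less than $j$, which is impossible.

(2) By (1) of Section B.1, every $v\in A$ has $D(p,v)\le2s$. So any $v,w\in A$ have $D(v,w)\le4s$ and $N(v,w)\le(1+\lambda)s$. The claim follows from the definition of $R_1$.

(3) The representative of a point changes at most once per stage, since a pivot is not absorbed later in the same stage. A change in stage $j'$ moves it by at most $2\theta^{-j'}$ in the metric $D$. Summing over $j'\le j$ gives
$$D(i,p)+D(i',q)\le\delta:=\frac{4s}{1-\theta}.$$
Suppose $ii'$ is high; the other case is symmetric. By the triangle inequalities for $a$ and $b$,
$$\kappa b(p,q)-a(p,q)\le\kappa b(i,i')-a(i,i')+\kappa\delta\le\kappa\delta .$$
Since $pq$ is gray, $a(p,q)<\lambda b(p,q)$. Hence $(\kappa-\lambda)b(p,q)\le\kappa\delta$, and
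$$N(p,q)\le\lambda b(p,q)\le\frac{4\kappa\lambda}{(\kappa-\lambda)(1-\theta)}\,s .$$
The claim follows from the definition of $R_2$. ∎

**The cost of a step.** Fix a step with pivot $p$ and set $A$. All masses, timers and scores below are evaluated at its start. Let $m(A)=\sum_{v\in A}m_v$. Let $\mathcal E_1$ and $\mathcal E_2$ be the sets of gray pairs of representatives with exactly one and exactly two endpoints in $A$. The *cost* of the step is $c_1+c_2$, where
$$c_1=\sum_{\substack{\{v,w\}\in\mathcal E_1\cup\mathcal E_2\\ r(v,w)\le R_2}}m_vm_w,\qquad c_2=m(A)\sum_{\substack{w\in A\setminus\{p\}\\ pw\text{ gray}}}m_w .$$

We claim that the number of errors is at most the total cost. By Lemmas B.3 and B.4(1), the trace of an error contains a gray term $e$. Consider the step in which the trace leaves $e$, either by moving on or by ending.

- Suppose the trace was at $e$ when the step began. Then $e$ meets $A$, and its timer is at most $R_2$ by Lemma B.4(3). So the error is counted in $c_1$.
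- Otherwise, the trace both entered and left $e$ during the step. Then $e=\{p,w\}$ with $w\in A$. At the start of the step, one point of the error was owned by $w$ and the other by a member of $A$. So the error is counted in $c_2$.

This proves the claim. To bound the total cost, define the following sum over gray pairs of representatives:
$$\Phi=\sum_{\{v,w\}\text{ gray}}m_vm_w\,\omega(r(v,w)).$$

**Lemma B.5.** *Passing to the next stage leaves $\Phi$ unchanged. Each step decreases $\Phi$ by at least its cost.*

*Proof.* Between stages, $j$ increases by one and both endpoints of every pair become active. Thus no timer changes.

In a step, the terms of pairs disjoint from $A$ do not change. The terms indexed by $\mathcal E_1\cup\mathcal E_2$ are replaced by
$$\Phi'=m(A)\sum_{\substack{w\notin A\\ pw\text{ gray}}}m_w\,\omega(r(p,w)-1).$$
For $w\in A\setminus\{p\}$ we have $\ell(p,w)=j$ by Lemma B.4(1), so $r(p,w)=2$. Since $\omega(1)=1$, it follows that $\Phi'+c_2=m(A)\phi(p)$.

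All members of $A$ are active, and $p$ has the least score. Writing $r=r(v,w)$, we get
$$\Phi'+c_2\le\sum_{v\in A}m_v\phi(v)=\sum_{\mathcal E_1}m_vm_w\,\omega(r-1)+2\sum_{\mathcal E_2}m_vm_w\,\omega(r-1).$$
The decrease of $\Phi$ is therefore at least
$$c_2+\sum_{\mathcal E_1}m_vm_w\,[\omega(r)-\omega(r-1)]+\sum_{\mathcal E_2}m_vm_w\,[\omega(r)-2\omega(r-1)].$$
All these pairs have an active endpoint, so $r\ge1$. The first bracket is nonnegative, and it is at least $1$ when $r\le R_2$. The second bracket equals $1$ by Lemma B.4(2). Hence the decrease is at least $c_1+c_2$. ∎

**Completing the proof.** Initially all masses are $1$ and at most $g$ pairs are gray, so $\Phi\le\omega(R_2)g$. At the end $\Phi=0$. The number of errors is thus at most $C(K)g$, where
$$C(K)=\omega(R_2)=2^{R_1}-1+R_2-R_1 .$$

For $K=49$, take $\lambda=6$. Then $\theta=12/35$, $R_1=6$ and $R_2=14$, so $C=71$. For $K>49$, run the algorithm with the window $(t,49t)$. This does not increase $g$, and every error for the larger window is also an error for the smaller one.

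A stage in which no pair of representatives has level $j$ performs no merge and can be skipped. Every other stage performs a merge, so there are at most $n-1$ of them. The scores can be computed in $O(n^2)$ operations at the start of a stage and updated in $O(n|A|)$ operations per step. This gives $O(n^3)$ in total. ∎

*Proof of Corollary 2.5.* At most $(C(K)+1)g$ pairs are ambiguous or are errors, and each lies in fewer than $n$ triples. In every other triple, the labels are the true types. Corollary B.2 then gives inequality (2), or its counterpart for $a$. ∎

**Remark B.6.** Excluding four-vertex paths is not enough for a linear bound. Take five groups of points. Groups 2 and 4 have size $\sqrt\varepsilon\,n$, and the others have size $\Theta(n)$. Declare pairs between consecutive groups high, pairs between groups 2 and 4 ambiguous, and all other pairs low.

Then $g=\varepsilon n^2$. Deleting group 2 or group 4 leaves a complete bipartite high graph together with isolated vertices, so no four points without an ambiguous pair induce a path. However, both graphs are connected on every transversal. An unambiguous pair lies in an $O(1/(\sqrt\varepsilon\,n^2))$ fraction of the transversals, so every hierarchy makes $\Omega(\sqrt\varepsilon\,n^2)$ errors. For fixed $K>K_*$ and small $\varepsilon$, Theorem 2.4 shows that no dataset has this pattern.

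## C Proof of the min-max theorem

We use Hayward's theorem [Hay85]: *if neither a graph nor its complement has an induced cycle of length at least five, then the graph is perfect.* The following inequality excludes such cycles.

**Lemma C.1.** *Let $z_i$, $i\in\mathbb Z/m\mathbb Z$, be points of a Euclidean space. Put $E_h=\sum_i\|z_{i+h}-z_i\|^2$ and $F=3E_2+2E_3$. Then*
$$\tfrac{15}8E_1\le F\le30E_1,$$
*and the second inequality is strict unless all the points coincide.*

*Proof.* Let $y_i=z_{i+1}-z_i$ and $\gamma_h=\sum_i\langle y_i,y_{i+h}\rangle$. Then
$$E_1=\gamma_0,\qquad E_2=2\gamma_0+2\gamma_1,\qquad E_3=3\gamma_0+4\gamma_1+2\gamma_2 .$$
Hence $F=12\gamma_0+14\gamma_1+4\gamma_2$. The lower bound follows from
$$8F-15E_1=81\gamma_0+112\gamma_1+32\gamma_2=\sum_i\|4y_i+7y_{i+1}+4y_{i+2}\|^2 .$$
The upper bound follows from $\gamma_1,\gamma_2\le\gamma_0$. Equality requires $\gamma_1=\gamma_0$, which means that all the $y_i$ are equal. Since they sum to zero, they then vanish. ∎

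*Proof of Theorem 2.7(1).* Suppose the high graph has an induced cycle of length $m\ge5$. Pairs that are two or three steps apart along it are distinct and nonconsecutive, so they are low. Both $a$ and $b$ are Euclidean distances, and in the notation of Lemma C.1,
$$E_1(a)\ge KE_1(b),\qquad F(b)\ge KF(a).$$
Low pairs have $b>0$, so the upper bound of the lemma is strict for $b$. Therefore
$$\tfrac{15}8K^2E_1(b)\le\tfrac{15}8KE_1(a)\le KF(a)\le F(b)<30E_1(b).$$
This gives $K^2<16$, a contradiction. Exchanging $a$ and $b$ excludes such cycles in the low graph.

Since $g=0$, the two graphs are complementary, so the low graph is perfect by Hayward's theorem. Its clique number is $k^-$ and its chromatic number is $k^+$, so these are equal. An optimal coloring of a perfect graph can be found in polynomial time [GLS88]. ∎

## D Future directions

We have shown that a gap in the compression ratios certifies community structure, with sharp thresholds and an error bound of optimal order. Two questions remain open.

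i) Does Theorem 2.4(1) hold with one absolute constant for all $K\ge K_*$?

ii) What is the least width of a gap that forces every sufficiently large dataset to contain at least one community? Here a community means a set $A$ with $1<|A|<n$ such that each outside point is high to all of $A$ or low to all of $A$. Theorems 2.3 and 2.7(2) place this threshold between $4$ and $3+2\sqrt2$.
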